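# Sharp Efficiency Bounds for Consistent Variable Selection in Linear Regression Imputation with Unequal Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent variable selection has been proposed as a way to obtain the most efficient regression-imputed estimator of a survey mean. We determine how far this can fail when inclusion probabilities are unequal. We assume a homoscedastic linear model with an intercept, a regular non-informative design, and data missing at random with response probabilities at least $\rho$, and we compare the true model with larger correct models. For unweighted least squares and a sampling fraction at most $1-\rho$, the asymptotic variance under the true model lies between $\rho^2$ and $1+\theta/4$ times that under any other correct model, where $\theta=(1-\rho)/\rho$. Both constants are sharp. For unrestricted sampling fractions, the sharp upper constant is $1+\max(\theta/4,\sqrt\theta/2)$. No regression weights that are functions of the design weights guarantee less than $1+\theta/4$. With the design weights themselves, the ratio is unbounded for every $\rho<1$. For the unweighted fit, we also characterize the variance sequences that nested correct models can produce. Finally, we construct from the sample one covariate whose addition makes the selected model asymptotically at least as efficient as every correct model.

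## 1. Introduction

A survey statistician who fills in missing values by regression must decide which covariates to use. The usual advice is to drop those that do not predict the survey variable, since they remove no bias and may add variance. Little and Vartivarian (2005) make this point for nonresponse weighting. For independent and identically distributed data, Rotnitzky and Smucler (2020) and Henckel, Perković and Maathuis (2022) prove versions of it for causal adjustment sets. Rutsch, Magliacane and van der Pas (2025) show that biased adjustment sets can do better in finite samples, and Okubo (2026) studies the question for treated-population and overlap-weighted estimands.

An, Dagdoug and Haziza (2026), henceforth ADH, develop the advice into a methodology for surveys. They select a linear imputation model with a consistent criterion, such as BIC, and then treat it as known. Their Proposition 3 states that, under equal inclusion probabilities, enlarging a correct model cannot lower the asymptotic variance. They suggest that design-weighted least squares would remove the equal probability restriction. Their Corollary 3 asserts, without that restriction, that the resulting confidence intervals are asymptotically the shortest among the candidate models.

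Unequal probabilities introduce a second effect. The imputation error and the sampling error are correlated (Särndal, 1992; Kim, Brick, Fuller and Kalton, 2006), and their covariance depends on the model. Variable weights also cost precision (Kish, 1992), and a nonresponse adjustment can make the weights less variable. These mechanisms are familiar, but we know of no bound on their consequences for variable selection. Since the variability of design weights is unlimited, it is not clear that a bound exists.

We obtain four results in the homoscedastic, fixed-dimensional setting of Section 2. All comparisons are among correct models.

1. For unweighted least squares, we find the largest factor by which the true model can be beaten, over all designs and covariates. It is finite and depends only on the lower bound $\rho$ on the response probabilities. For sampling fractions at most $1-\rho$, we find the whole range of the variance ratio (Theorem 1).
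2. At these sampling fractions, no regression weights that are functions of the design weights give a better guarantee, and design-weighted least squares gives no finite guarantee (Theorem 2).
3. For any given design and response mechanism, we characterize the variance sequences of nested unweighted fits (Theorem 3).
4. For the unweighted fit, one additional covariate, available in closed form, does at least as well as every subset of the discarded covariates (Theorem 4).

In particular, the optimality assertion in Corollary 3 of ADH fails under unequal probabilities, and weighting does not restore it. Our results do not contradict their coverage statement.

Section 2 describes the framework, Section 3 gives the bounds, and Section 4 presents the improved procedure. Section 5 contains a numerical illustration and Section 6 some final remarks. The proofs are in the Appendix.

## 2. Preliminaries

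### 2.1 The setup

We estimate the mean $\mu=N^{-1}\sum_{k\in U}y_k$ of a population $U$ of size $N$. A sample $S$ has membership indicators $I_k$, inclusion probabilities $\pi_k$ and $\pi_{kl}$, and design weights $w_k=1/\pi_k$. Response indicators $r_k$ split $S$ into respondents $S_r$ and nonrespondents $S_m$. The covariates $x_k$ are observed on $S$, and $y_k$ on $S_r$. Limits are taken as $N\to\infty$, with a fixed number of covariates.

- **(S1)** The vectors $(x_k,y_k,r_k)$ are i.i.d. The vector $x$ is bounded, its first entry is $1$, and $\mathbb E[xx^\top]$ is nonsingular.
- **(S2)** We have $y=x^\top\beta+\epsilon$, where $\mathbb E[\epsilon\mid x]=0$, $\mathbb E[\epsilon^2\mid x]=\sigma^2>0$, and $\mathbb E[\epsilon^4\mid x]$ is bounded.
- **(S3)** We have $\mathbb P(r=1\mid x,y)=p(x)\ge\rho$, where $0<\rho<1$.
- **(D1)** Given the population covariates, $S$ is independent of the errors and response indicators. There is a function $\pi\le1$, bounded away from zero, with $\max_k|\pi_k-\pi(x_k)|=o_{\mathbb P}(1)$ and $\tau:=\mathbb E[\pi(x)p(x)]<1$.
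- **(D2)** We have $N\max_{k\ne l}|\pi_{kl}-\pi_k\pi_l|=O_{\mathbb P}(1)$.
- **(D3)** The variable $D=N^{-1}\sum_{k\in U}(I_kw_k-1)x_k^\top\beta$ satisfies $\sqrt N D\Rightarrow\mathcal N(0,v_D)$ for some $v_D\ge0$.

A *configuration* is a population law and a sequence of designs satisfying these assumptions. The number $\tau$ is the limiting proportion of the population that is sampled and responds, so it is at most the sampling fraction.

A model $\alpha$ is a set of covariates containing the intercept. The true model $\alpha^\star$ consists of the intercept and the covariates with nonzero coefficients. A model is *correct* if it contains $\alpha^\star$, and covariates outside $\alpha^\star$ are *irrelevant*.

Fix a continuous function $\psi:[1,\infty)\to(0,\infty)$. Let $\widehat\beta_\alpha$ be the least-squares coefficient on $S_r$ with regression weights $\psi(w_k)$. ADH use $\psi\equiv1$, and the design-weighted fit has $\psi(w)=w$. The imputed estimator is

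$$
\widehat\mu_\alpha=\frac1N\Big(\sum_{S_r}w_ky_k+\sum_{S_m}w_kx_{k,\alpha}^\top\widehat\beta_\alpha\Big)=\frac1N\sum_{S_r}a_{k,\alpha}y_k,
$$

where

$$
a_{k,\alpha}=w_k+\psi(w_k)\,x_{k,\alpha}^\top\Big(\sum_{S_r}\psi(w_l)x_{l,\alpha}x_{l,\alpha}^\top\Big)^{-1}\sum_{S_m}w_lx_{l,\alpha}. \tag{1}
$$

The inverse exists with probability tending to one.

### 2.2 Additional notation

Let $\nu(dx)=\tau^{-1}\pi(x)p(x)\,\mathbb P(dx)$ be the law of the covariates among sampled respondents. For functions of $x$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and a bar denotes the $\nu$-mean. Let $P_\alpha$ be the orthogonal projection onto the span of the covariates in $\alpha$. We abbreviate the subscript $\alpha^\star$ to $\star$. Put

$$
w=\frac1\pi,\qquad h=\frac1{\pi p},\qquad g=h-w,\qquad \omega=\psi(w),\qquad \theta=\frac{1-\rho}{\rho}.
$$

Then $\bar h=1/\tau$ and $0\le g\le\theta w$. Bold letters denote vectors indexed by $S_r$, with the Euclidean norm. Finally, $\mathcal F$ is the $\sigma$-field generated by $(x_k,I_k,r_k)_{k\in U}$.

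## 3. The efficiency of the true model

### 3.1 The variance under a correct model

We start from a standard linearization (compare Kim and Rao, 2009), written in terms of the final weights.

**Proposition 1.** *In any configuration, a correct model $\alpha$ satisfies $\sqrt N(\widehat\mu_\alpha-\mu)\Rightarrow\mathcal N(0,v_D+\sigma^2v(\alpha))$, where*

$$
v(\alpha)=\tau\|a_\alpha\|^2-1>0,\qquad a_\alpha=w+\omega\,x_\alpha^\top\,\mathbb E_\nu[\omega x_\alpha x_\alpha^\top]^{-1}\,\mathbb E_\nu[gx_\alpha].
$$

*If $\psi\equiv1$, then $a_\alpha=w+P_\alpha g$ and*

$$
v(\alpha)=\tau\big(\|P_\alpha h\|^2+\|w-P_\alpha w\|^2\big)-1. \tag{2}
$$

*Proof.* See Appendix A.1.

The first norm in (2) increases with the model and the second decreases. The second vanishes under equal probabilities. Among correct models, the limiting loss of ADH depends on $\alpha$ only through $\|P_\alpha g\|^2$, so it omits the cross term $2\langle w,P_\alpha g\rangle$.

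An estimator based on a consistent selection criterion equals $\widehat\mu_\star$ with probability tending to one. We therefore study

$$
R(\alpha)=\frac{v_D+\sigma^2v(\alpha^\star)}{v_D+\sigma^2v(\alpha)},\qquad \alpha\supseteq\alpha^\star .
$$

For Wald intervals with consistent variance estimators, $R(\alpha)$ is also the limiting ratio of squared lengths. Optimality of consistent selection would require $R(\alpha)\le1$.

### 3.2 Sharp bounds for unweighted least squares

**Theorem 1.** *Let $\psi\equiv1$ and fix $\rho\in(0,1)$.*

*(i) In every configuration with $\tau\le1-\rho$, every correct model satisfies*

$$
\rho^2\le R(\alpha)\le1+\frac\theta4 .
$$

*(ii) For every $f\in(0,1-\rho]$, the values of $R(\alpha)$ obtained with two strata, $\pi\le f$, and one irrelevant covariate are dense in this interval.*

*(iii) Over all configurations and correct models, with no restriction on $\tau$,*

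$$
\sup R(\alpha)=1+\max\Big(\frac\theta4,\frac{\sqrt\theta}2\Big).
$$

*The bounds in (i) and (iii) also hold when $\widehat\mu_\alpha$ is replaced by a fixed convex combination of estimators based on correct models.*

*Proof.* See Appendix A.2.

The bounds involve neither the number of covariates nor the variability of the design weights. The two terms in (iii) cross at $\rho=1/5$. The square-root term comes from designs with a dominant take-all stratum.

The examples for Theorems 1 and 2 can be taken to have Poisson sampling, Gaussian errors, and bounded nonconstant covariates with a joint density. They require no cancellation among regression coefficients.

The inequalities have an exact version that holds in any dimension. Write $M(\alpha)=\mathbb E[(\widehat\mu_\alpha-\mu)^2\mid\mathcal F]$.

**Corollary 1.** *Let $\psi\equiv1$, and assume (S1)–(S3) and the independence in (D1). Consider a sample with $\sum_Sw_k=N$ whose respondent design matrix has full column rank. Suppose that some factors $\kappa_k\in[1,1/\rho]$ satisfy*

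$$
\sum_{S_r}\kappa_kw_kx_k=\sum_Sw_kx_k .
$$

*Then $M(\alpha^\star)\le\{1+\max(\theta/4,\sqrt\theta/2)\}M(\alpha)$ for every correct $\alpha$. If also $|S_r|/N\le1-\rho$, then*

$$
\rho^2M(\alpha)\le M(\alpha^\star)\le(1+\theta/4)M(\alpha).
$$

*Proof.* See Appendix A.3.

The hypothesis on the $\kappa_k$ is the feasibility of a bounded calibration problem (Deville and Särndal, 1992). It can be checked by linear programming.

### 3.3 Weighted least squares

We next ask whether regression weights can lower the constant $1+\theta/4$.

**Theorem 2.** *Fix $\rho\in(0,1)$ and $f\in(0,1-\rho]$.*

*(i) Let $R_0<1+\theta/4$. There are two strata, with fixed population shares and inclusion probabilities at most $f$, with the following property. For every $\psi$, some configuration with these strata has a correct model with $R(\alpha)>R_0$.*

*(ii) For a given $\psi$, let $\Omega=\sup\psi/\inf\psi\in[1,\infty]$, with both extrema taken over $[1/f,\infty)$. Over configurations with $\pi\le f$ and correct models,*

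$$
1+\frac{\Omega-3}{4}\Big(\frac{1-\rho}{1+\rho}\Big)^2\le\sup R(\alpha)\le\frac{\Omega}{1-f}\Big(1+\frac\theta4\Big).
$$

*In particular, the supremum is finite if and only if $\Omega<\infty$. It is infinite for design-weighted least squares.*

*Proof.* See Appendix A.4.

By Theorems 1(i) and 2(i), the unweighted fit minimizes the worst-case ratio, even when competing weights may be tailored to the design. Part (ii) shows that the design-weighted ratio is unbounded even if every response probability is at least $0.99$.

Weights that use the true response probabilities lie outside the theorem. For instance, when $p<1$, the choice $\omega=g$ (see Haziza and Rao, 2006) gives $a_\alpha=h$ for every model.

### 3.4 Nested models

We now fix the configuration and vary only the irrelevant covariates. An *admissible list* $z_1,\dots,z_q$ consists of bounded functions of $x$ and of independent auxiliary noise, such that $(x_\star,z_1,\dots,z_q)$ has a nonsingular second moment matrix. Let $\alpha_j$ add $z_1,\dots,z_j$ to $\alpha_0=\alpha^\star$. Define $h_\perp=h-P_\star h$, $w_\perp=w-P_\star w$, and

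$$
\lambda_\pm=\tfrac12\Big\{\|h_\perp+w_\perp\|\,\|h_\perp-w_\perp\|\pm\big(\|h_\perp\|^2-\|w_\perp\|^2\big)\Big\}\ge0 .
$$

**Theorem 3.** *Let $\psi\equiv1$ and $\delta\in\mathbb R^q$. There is an admissible list with $v(\alpha_j)-v(\alpha_{j-1})=\delta_j$ for all $j$ if and only if*

$$
\sum_j\max(\delta_j,0)\le\tau\lambda_+\qquad\text{and}\qquad\sum_j\max(-\delta_j,0)\le\tau\lambda_- .
$$

*Consequently:*

*(a) the true model has the smallest variance along every admissible list if and only if $w_\perp=c\,h_\perp$ for some $|c|\le1$;*

*(b) it has the largest variance along every admissible list if and only if $h_\perp=c\,w_\perp$ for some $|c|\le1$;*

*(c) if $h_\perp$ and $w_\perp$ are linearly independent, all $(q+1)!$ strict rankings of $\alpha_0,\dots,\alpha_q$ occur.*

*Proof.* See Appendix A.5.

The argument is a rank-two version of the Schur–Horn characterization of matrix diagonals (Horn, 1954). Case (a) includes equal inclusion probabilities and uniform response. Case (b) includes $\pi\propto1/p$, which arises when sample sizes are inflated to offset anticipated nonresponse. Under that allocation, the ordering obtained by ADH for equal probabilities is reversed.

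## 4. A methodology for recovering the lost efficiency

One could search all supersets of the selected model for the smallest variance. The following procedure does at least as well without a search. Let $\psi\equiv1$, let $F$ be the full model, and let $X_r$ be its respondent design matrix. Write $H_\alpha$ for the hat matrix of model $\alpha$ on $S_r$. For respondent weights $\mathbf a$, put

$$
v_N(\mathbf a)=\frac1N\Big\{\sum_{S_r}(a_k-1)^2+N-|S_r|\Big\}.
$$

**Algorithm 1.**

1. Select $\widehat\alpha$ with a consistent criterion.
2. Compute $\mathbf g'=\mathbf a_F-\mathbf a_{\widehat\alpha}$, $\mathbf w'=(H_F-H_{\widehat\alpha})\mathbf w$, and $\mathbf m=\mathbf g'+2\mathbf w'$. Set
$$
\mathbf d=\tfrac12\big(\mathbf g'-\|\mathbf g'\|\,\mathbf m/\|\mathbf m\|\big),
$$
with $\mathbf d=0$ if $\mathbf m=0$.
3. Solve $X_rb=\mathbf d$. Impute by unweighted regression on $x_{\widehat\alpha}$ and $z=x^\top b$, omitting $z$ if $\mathbf d=0$. Call the estimator $\widetilde\mu$ and its weights $\widetilde{\mathbf a}$.
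4. Form the Wald interval with variance estimate $\{\widehat v_D+\widehat\sigma^2v_N(\widetilde{\mathbf a})\}/N$.

**Theorem 4.** *Consider any configuration, and suppose that $\mathbb P(\widehat\alpha=\alpha^\star)\to1$.*

*(i) If $X_r$ has full column rank, Algorithm 1 run from $\alpha^\star$ minimizes the mean squared error given $\mathcal F$. The minimum is over all unweighted regression imputations that use $x_\star$ together with any $\mathcal F$-measurably chosen linear combinations of the covariates.*

*(ii) Put $w'=(P_F-P_\star)w$ and $g'=(P_F-P_\star)g$. Then $\sqrt N(\widetilde\mu-\mu)\Rightarrow\mathcal N(0,v_D+\sigma^2\widetilde v)$, where*

$$
\widetilde v=v(\alpha^\star)-\tau\Big\{\|w'\|^2-\tfrac14\big(\|g'+2w'\|-\|g'\|\big)^2\Big\}\le\min_{\alpha\supseteq\alpha^\star}v(\alpha).
$$

*If $\widehat v_D$ and $\widehat\sigma^2$ are consistent, the interval has the nominal asymptotic coverage.*

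*Proof.* See Appendix A.6.

The procedure uses no estimate of the response probabilities. It is asymptotically at least as efficient as consistent selection alone. In the extremal configurations of Theorem 1, its gain approaches the sharp upper constant.

## 5. A numerical illustration

The following values are computed from the formulas above. The first table gives the constants of Theorem 1.

| $\rho$ | Lower constant, $\tau\le1-\rho$ | Upper constant, $\tau\le1-\rho$ | Upper constant, any $\tau$ |
|---|---|---|---|
| 0.8 | 0.64 | 1.0625 | 1.25 |
| 0.5 | 0.25 | 1.25 | 1.5 |
| 0.2 | 0.04 | 2 | 2 |
| 0.1 | 0.01 | 3.25 | 3.25 |

The extremal configurations use very unequal probabilities, but the effect is visible in ordinary designs. Take stratified simple random sampling from two equally large strata, with sampling rates $(0.05,0.20)$ and response rates $(1,0.25)$. Let $y=\beta_1+\epsilon$, so that the stratum indicator is irrelevant and $D=0$. Then $\nu=(1/2,1/2)$, $\tau=0.05$, $w=(20,5)$ and $h\equiv20$.

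| Imputation model | Limiting weights $a_\alpha$ | $v(\alpha)$ |
|---|---|---|
| True model, unweighted | $(27.5,\ 12.5)$ | 21.81 |
| True model, design-weighted | $(32,\ 8)$ | 26.20 |
| With the stratum indicator, either fit | $(20,\ 20)$ | 19.00 |

Correctly discarding the indicator raises the variance by 15% with the unweighted fit and by 38% with the design-weighted fit.

## 6. Final remarks

Under unequal probabilities, the true model need not be the most efficient correct model. With unweighted least squares, it remains within an exact factor of the best one, and that factor is determined by the response probabilities alone. With design-weighted least squares, no such factor exists.

Our bounds do not cover models that omit relevant covariates, or rules that use the outcomes to choose among correct models with nonvanishing randomness. As in ADH, the asymptotic statements hold at fixed parameter values and are not uniform over small coefficients (see Leeb and Pötscher, 2005). We have not determined the sharp lower constant when $\tau>1-\rho$.

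## Appendix A. Proofs of the main results

The lemmas used here are proved in Appendix B. We write $V(a)=\|a\|^2-\bar h$, so that $v(\alpha)=\tau V(a_\alpha)$.

### A.1 Proof of Proposition 1

Let $\varphi$ be bounded. Given the population, $N^{-1}\sum_UI_kr_k\varphi(x_k)$ has variance $O_{\mathbb P}(1/N)$ by (D2). By (D1) and the law of large numbers, its conditional mean converges to $\mathbb E[\pi p\varphi]=\tau\bar\varphi$. The same argument applies with $1-r_k$ in place of $r_k$.

The differences $w_k-w(x_k)$ and $\psi(w_k)-\omega(x_k)$ vanish uniformly in probability. Hence, in probability,

$$
\frac1N\sum_{S_r}\psi(w_k)x_{k,\alpha}x_{k,\alpha}^\top\to\tau\,\mathbb E_\nu[\omega x_\alpha x_\alpha^\top],\qquad
\frac1N\sum_{S_m}w_kx_{k,\alpha}\to\mathbb E[(1-p)x_\alpha]=\tau\,\mathbb E_\nu[gx_\alpha].
$$

It follows that $\max_{S_r}|a_{k,\alpha}-a_\alpha(x_k)|=o_{\mathbb P}(1)$. The normal equation for the intercept gives $\bar a_\alpha=\bar h=1/\tau$. Therefore

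$$
v_N(\mathbf a_\alpha)\to\tau\|a_\alpha\|^2-1\ge1/\tau-1>0 .
$$

By (1), $\sum_{S_r}a_{k,\alpha}x_{k,\alpha}=\sum_Sw_kx_{k,\alpha}$, so Lemma 1 applies. If $\psi\equiv1$, then $a_\alpha=P_\alpha h+(w-P_\alpha w)$, and Pythagoras' theorem gives (2). Nonsingularity was needed only for the covariates in $\alpha$. ∎

### A.2 Proof of Theorem 1

**The bounds.** The ratio $R(\alpha)$ lies between $1$ and $V(a_\star)/V(a_\alpha)$. Lemma 2 thus gives (i) and the upper bound in (iii). A convex combination of estimators has the corresponding combination of weights, to which Lemmas 1 and 2 also apply.

**Part (ii).** Apply Lemma 4 with $K=1$ and $W=1/\gamma$. The limit $G(s)$ is continuous in $s$, with

$$
G\Big(\frac1{4+\theta}\Big)=\frac4{4+\theta},\qquad G(1)=(1+\theta)^2=\rho^{-2}.
$$

Lemma 3 now gives the density statement.

**Sharpness in (iii).** It remains to approach $1+\sqrt\theta/2$. Put $t=\sqrt\theta$ and $\ell=\sqrt{1+t}$. Consider three cells $O,A,B$ with

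$$
\nu=(1-\gamma^2-\gamma^4,\ \gamma^2,\ \gamma^4),\qquad w=(1,\ 1,\ 1+t\ell/\gamma),\qquad p=(1,\ \rho,\ 1).
$$

The functions $e_A=1_A/\gamma$ and $e_B=1_B/\gamma^2$ are orthonormal, and their means are $O(\gamma)$. Let the true model contain only the intercept, and let $\alpha$ add $z=e_A-\ell e_B$. Then $\|z\|^2=2+t$ and

$$
w-1=\gamma t\ell e_B,\qquad g=\gamma t^2e_A,\qquad \bar h-1=\gamma^2t^2+O(\gamma^3).
$$

As $\gamma\to0$, we have in norm $P_\star g=O(\gamma^2)$ and $P_\alpha g=\gamma t^2z/(2+t)+O(\gamma^2)$. Whenever $\bar a=\bar h$, we have $V(a)=\|a-1\|^2+\bar h-1$. Thus

$$
\frac{V(a_\star)}{\gamma^2}\to t^2(1+t)+t^2,\qquad
\frac{V(a_\alpha)}{\gamma^2}\to\frac{t^4+4t^2(1+t)}{(2+t)^2}+t^2=2t^2 .
$$

The ratio tends to $1+t/2$, and Lemma 3 completes the proof. ∎

### A.3 Proof of Corollary 1

Let $\nu$ be uniform on $S_r$, and put $h_k=\kappa_kw_k$ and $g_k=h_k-w_k$. The calibration equation gives $\bar h=N/|S_r|$ and $X_r^\top\mathbf g=\sum_{S_m}w_kx_k$. By (1), $\mathbf a_\alpha=\mathbf w+H_\alpha\mathbf g$. These weights sum to $N$, so $v_N(\mathbf a_\alpha)=V(\mathbf a_\alpha)/\bar h$, with $V$ computed in $L^2(\nu)$.

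Lemma 1 gives $M(\alpha)=D^2+\sigma^2v_N(\mathbf a_\alpha)/N$. The claims follow from Lemma 2. ∎

### A.4 Proof of Theorem 2

**Part (i).** Take strata with population shares $1-\eta$ and $\eta$, and inclusion probabilities $f$ and $\eta^2$. Put $W=\eta^{-2}$ and $K=\psi(W)/\psi(1/f)$. Rescaling $\psi$ does not change the estimator.

In Lemmas 4 and 5, the cells with weight $W$ form the second stratum. We take $w_0=1/f$ in Lemma 5. By Lemma 3, the ratio of the second population share to the first is a fixed positive multiple of $\gamma W/(1-\gamma)$ in each construction. We may therefore match the prescribed shares with $\gamma\asymp\eta^3$.

If $K\le\eta^{-2}$, use Lemma 4 with $s=1/(4+\theta)$. Here $\gamma W=O(\eta)$, $\gamma K=O(\eta)$ and $\gamma W^2\asymp1/\eta$. Thus $V(a_\star)/V(a_\alpha)\to1+\theta/4$ as $\eta\to0$, uniformly over such $K$.

If $K>\eta^{-2}$, use Lemma 5. Then $\|a_\star\|^2$ is at least a constant times $\eta^{-2}$, while $\|a_\alpha\|^2=O(1/\eta)$ and $\bar h=O(1)$. The ratio tends to infinity, uniformly over such $K$.

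One sufficiently small $\eta$ therefore works for every $\psi$. Apply Lemma 3.

**Lower bound in (ii).** If $\Omega\le3$, take $\alpha=\alpha^\star$. Otherwise, choose $w_0,W\ge1/f$ with $K=\psi(W)/\psi(w_0)>3$, and let $\gamma\to0$ in Lemma 5. With $\chi=(1-\rho)/(1+\rho)$, we have $(1+\chi)^2+\chi^2/\rho=1/\rho$, so

$$
\frac{\|a_\star\|^2}{\|a_\alpha\|^2}\to\rho\Big\{(1+\chi)^2+\frac{(1+K)\chi^2}{4\rho}\Big\}=1+\frac{K-3}4\chi^2>1 .
$$

Subtracting $\bar h$ from the numerator and denominator increases this ratio. Apply Lemma 3 and let $K$ approach $\Omega$.

**Upper bound in (ii).** Use the inner product $\langle u_1,u_2\rangle_*=\mathbb E_\nu[u_1u_2/\omega]$. The normal equations say that $a_\alpha-w$ is the orthogonal projection of $g$, in this inner product, onto the span of the functions $\omega x_j$, $j\in\alpha$.

Apply identity (5) in this inner product, with $u=w$, $\phi=\theta$ and $d=a_\alpha-a_\star$. We have $\langle d,g-d\rangle_*=0$ and $\langle w,g\rangle_*\ge\|g\|_*^2/\theta$. Hence $\|a_\star\|_*^2\le(1+\theta/4)\|a_\alpha\|_*^2$. Changing norms gives

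$$
V(a_\star)\le\|a_\star\|^2\le\Omega(1+\theta/4)\|a_\alpha\|^2 .
$$

Finally, $\bar h=\tau\bar h^2\le f\|a_\alpha\|^2$, so $V(a_\alpha)\ge(1-f)\|a_\alpha\|^2$. ∎

### A.5 Proof of Theorem 3

Extend $\nu$ by the law of the auxiliary noise. Define

$$
T=h_\perp\otimes h_\perp-w_\perp\otimes w_\perp .
$$

This operator is the symmetric part of $(h_\perp+w_\perp)\otimes(h_\perp-w_\perp)$. It follows that

$$
T=\lambda_+\,\xi_+\otimes\xi_+-\lambda_-\,\xi_-\otimes\xi_- ,
$$

where $\xi_\pm$ are orthonormal functions in the span of $h_\perp$ and $w_\perp$. A term with a zero eigenvalue is omitted.

Given an admissible list, orthonormalize it successively against $x_\star$ to obtain $e_1,\dots,e_q$. By (2),

$$
v(\alpha_j)-v(\alpha_{j-1})=\tau\langle e_j,Te_j\rangle=\tau\lambda_+\langle e_j,\xi_+\rangle^2-\tau\lambda_-\langle e_j,\xi_-\rangle^2 . \tag{3}
$$

Bessel's inequality proves necessity.

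For sufficiency, put $s_j=\{\max(\delta_j,0)/(\tau\lambda_+)\}^{1/2}$ and $t_j=\{\max(-\delta_j,0)/(\tau\lambda_-)\}^{1/2}$, with $0/0=0$. The vectors $s,t$ have disjoint supports and norms at most one. Hence $I-ss^\top-tt^\top$ is positive semidefinite. Let $\zeta$ be bounded, centered auxiliary noise with this covariance, and set

$$
z_j=s_j\xi_++t_j\xi_-+\zeta_j .
$$

These functions are bounded, orthonormal, and orthogonal to $x_\star$. By (3), their increments are the $\delta_j$.

For (a), the true model is always best exactly when $\lambda_-=0$. This means that $|\langle e,w_\perp\rangle|\le|\langle e,h_\perp\rangle|$ for all $e$, which is equivalent to $w_\perp=ch_\perp$ with $|c|\le1$. Part (b) is symmetric. In (c), the Cauchy–Schwarz inequality is strict, so $\lambda_+,\lambda_->0$. Every sufficiently small vector of increments is then attainable, and so is every ranking. ∎

### A.6 Proof of Theorem 4

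**Part (i).** Put $\mathbf g=\mathbf a_F-\mathbf w$, so that $X_r^\top\mathbf g=\sum_{S_m}w_kx_k$. By (1), a competing regression with hat matrix $H$ has weights

$$
\mathbf w+H\mathbf g=\mathbf a_\star+\mathbf e,\qquad \mathbf e=(H-H_\star)\mathbf g' .
$$

The vector $\mathbf e$ lies in the range of $H_F-H_\star$. It is an orthogonal projection of $\mathbf g'$, so $\|2\mathbf e-\mathbf g'\|=\|\mathbf g'\|$. Since $\mathbf a_\star^\top\mathbf e=\mathbf w'^\top\mathbf e$,

$$
\|\mathbf a_\star+\mathbf e\|^2-\|\mathbf a_\star\|^2+\|\mathbf w'\|^2
=\tfrac14\|\mathbf m+(2\mathbf e-\mathbf g')\|^2\ge\tfrac14\big(\|\mathbf m\|-\|\mathbf g'\|\big)^2 . \tag{4}
$$

Equality holds at $\mathbf e=\mathbf d$. Moreover, $\mathbf d$ lies in the range of $H_F-H_\star$ and satisfies $\mathbf d^\top(\mathbf g'-\mathbf d)=0$. Adding the covariate $z$ therefore produces exactly the weights $\mathbf a_\star+\mathbf d$. All the competing weights have the same sum, so minimizing their norm minimizes $v_N$. Lemma 1 gives (i).

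**Part (ii).** We may replace $\widehat\alpha$ by $\alpha^\star$, which makes the weights $\mathcal F$-measurable. By the limits in A.1, the inner products of $\mathbf w'$ and $\mathbf g'$, divided by $N$, converge to $\tau$ times those of $w'$ and $g'$. Equality in (4) gives $v_N(\widetilde{\mathbf a})\to\widetilde v$. The definition of $v_N$ gives $\widetilde v\ge1-\tau>0$, and (i) gives $\widetilde v\le v(\alpha)$ for every correct $\alpha$.

We have $\|X_rb\|=\|\mathbf d\|\le\|\mathbf g'\|=O_{\mathbb P}(\sqrt N)$, and $X_r^\top X_r/N$ has a nonsingular limit. Thus $b=O_{\mathbb P}(1)$ and $\max_k|\widetilde a_k|=O_{\mathbb P}(1)$. Lemma 1 and Slutsky's theorem finish the proof. ∎

## Appendix B. Technical lemmas

**Lemma 1.** *Let $\mathbf a$ be $\mathcal F$-measurable with $\sum_{S_r}a_kx_{k,\star}=\sum_Sw_kx_{k,\star}$, and put $\widehat\mu=N^{-1}\sum_{S_r}a_ky_k$. Under (S1)–(S3) and the independence in (D1),*

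$$
\mathbb E[(\widehat\mu-\mu)^2\mid\mathcal F]=D^2+\sigma^2v_N(\mathbf a)/N .
$$

*If also (D3) holds, $\max_k|a_k|=O_{\mathbb P}(1)$, and $v_N(\mathbf a)\to v>0$ in probability, then $\sqrt N(\widehat\mu-\mu)\Rightarrow\mathcal N(0,v_D+\sigma^2v)$.*

*Proof.* The calibration equation gives

$$
\sqrt N(\widehat\mu-\mu)=\sqrt ND+Z,\qquad Z=N^{-1/2}\sum_U(I_kr_ka_k-1)\epsilon_k .
$$

Given $\mathcal F$, the errors are independent and centered, with variance $\sigma^2$ and bounded fourth moments. This proves the first claim. Lyapunov's theorem gives $\mathbb E[e^{itZ}\mid\mathcal F]\to e^{-t^2\sigma^2v/2}$ in probability. Multiply by the $\mathcal F$-measurable variable $e^{it\sqrt ND}$, take expectations, and use (D3). ∎

**Lemma 2.** *Let $\nu$ be a probability measure, and let $w,h\in L^2(\nu)$ satisfy $1\le w\le h\le w/\rho$. Put $g=h-w$ and $V(a)=\|a\|^2-\bar h$. Let $P_0$ be an orthogonal projection whose range contains the constants, and put $a_0=w+P_0g$. Let $a$ be a convex combination of functions $w+Pg$, where each $P$ is an orthogonal projection whose range contains that of $P_0$. Then*

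$$
V(a_0)\le\{1+\max(\theta/4,\sqrt\theta/2)\}V(a).
$$

*If $(1-\rho)\bar h\ge1$, then $\rho^2V(a)\le V(a_0)\le(1+\theta/4)V(a)$.*

*Proof.* Put $d=a-a_0$, so that $\bar d=0$ and $\bar a=\bar a_0=\bar h$. For a single projection, $d=(P-P_0)g$ and $\langle d,g-d\rangle=0$. By concavity, $\langle d,g-d\rangle\ge0$ in general.

For any $u$ and $\phi>0$, set $b=u+P_0g+d$. The following identity holds in any real inner product space:

$$
\begin{aligned}
\Big(1+\frac\phi4\Big)\|b\|^2-\|b-d\|^2={}&\langle u,g\rangle-\frac{\|g\|^2}\phi+\|P_0g\|^2\\
&+\frac1\phi\Big\|\frac\phi2b+2d-g\Big\|^2+\Big(1+\frac4\phi\Big)\langle d,g-d\rangle .
\end{aligned} \tag{5}
$$

To check it, expand the square and use

$$
\|2d-g\|^2=\|g\|^2-4\langle d,g-d\rangle,\qquad \langle b,g\rangle=\langle u,g\rangle+\|P_0g\|^2+\langle d,g\rangle .
$$

*The general upper bound.* Take $u=w-1\ge0$ and $\phi=\max(\theta,2\sqrt\theta)$. Then $V(a)=\|b\|^2+\bar h-1$ and $V(a_0)=\|b-d\|^2+\bar h-1$. Since $0\le g\le\theta+\phi u$, we have $\langle u,g\rangle-\|g\|^2/\phi\ge-\theta\bar g/\phi$. By (5),

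$$
\Big(1+\frac\phi4\Big)V(a)-V(a_0)\ge\frac\phi4(\bar h-1)-\frac\theta\phi\bar g\ge0 ,
$$

because $\bar h-1\ge\bar g$ and $\phi^2\ge4\theta$.

*The upper bound when $(1-\rho)\bar h\ge1$.* Take $u=w$ and $\phi=\theta$, so that $b=a$ and $\langle w,g\rangle\ge\|g\|^2/\theta$. Bound the two remaining squared norms on the right of (5) below by squared means. This gives

$$
\Big(1+\frac\theta4\Big)\|a\|^2-\|a_0\|^2\ge\bar g^2+\frac1\theta\Big(\frac{\theta\bar h}2-\bar g\Big)^2\ge\frac{\theta^2\bar h^2}{4(1+\theta)}=\frac\theta4(1-\rho)\bar h^2\ge\frac\theta4\bar h ,
$$

which is the claimed inequality.

*The lower bound when $(1-\rho)\bar h\ge1$.* By convexity of $V$, it suffices to treat $a=w+Pg$. Let $h_i,w_i$, for $i=0,1,2$, be the components of $h,w$ under $P_0$, $P-P_0$ and $I-P$. Put $Q_i=\langle h_i-w_i,w_i-\rho h_i\rangle$. The pointwise constraints give $Q_0+Q_1+Q_2\ge0$. The inequality $4\langle u_1,u_2\rangle\le\|u_1+u_2\|^2$ gives

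$$
Q_0\le\frac{(1-\rho)^2}4\|h_0\|^2,\qquad Q_2\le\frac{(1-\rho)^2}{4\rho}\|w_2\|^2 .
$$

Consequently,

$$
\begin{aligned}
(1-\rho^2)\|h_0\|^2-\tfrac2\theta Q_0&\ge(1-\rho)\|h_0\|^2,\\
\|w_1\|^2-\rho^2\|h_1\|^2-\tfrac2\theta Q_1&=\tfrac{1+\rho}{1-\rho}\|w_1-\rho h_1\|^2\ge0,\\
(1-\rho^2)\|w_2\|^2-\tfrac2\theta Q_2&\ge0 .
\end{aligned}
$$

Since $a_0=h_0+w_1+w_2$ and $a=h_0+h_1+w_2$, adding these relations yields

$$
\|a_0\|^2-\rho^2\|a\|^2\ge(1-\rho)\bar h^2\ge\bar h\ge(1-\rho^2)\bar h .
$$

This is $V(a_0)\ge\rho^2V(a)$. ∎

**Lemma 3.** *Consider finitely many cells with probabilities $\nu_j>0$, weights $w_j\ge1$, and response probabilities $p_j\in[\rho,1]$, not all equal to one. Give them distinct covariate vectors, with first entry $1$, that span the covariate space. Fix models $\alpha^\star\subseteq\alpha$. Then there are configurations with true model $\alpha^\star$, and population cell probabilities proportional to $\nu_jw_j/p_j$, for which $R(\alpha)$ is arbitrarily close to $V(a_\star)/V(a_\alpha)$. They may be taken to have Poisson sampling, Gaussian errors, and bounded nonconstant covariates with a joint density.*

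*Proof.* Use the stated population probabilities and Poisson sampling with $\pi=1/w_j$ on cell $j$. The respondent law is then $\nu$.

Add small independent uniform noise to each nonconstant covariate. The cell remains a function of $x$, and the moments defining $V(a_\star)$ and $V(a_\alpha)$ change arbitrarily little.

Fix any $\beta$ with support $\alpha^\star$, and take independent Gaussian errors. The variable $D$ is an average of bounded, centered i.i.d. terms. Hence (D3) holds with $v_D=\mathbb E[(w-1)(x^\top\beta)^2]$, which does not involve $\sigma$. Take $\sigma$ large. ∎

**Lemma 4.** *Fix $s\in(0,1)$ and $f\in(0,1]$. Consider three cells with*

$$
\nu=(1-\gamma,\ \gamma s,\ \gamma(1-s)),\quad w=(1/f,\ W,\ W),\quad p=(1,\ \rho,\ 1),\quad \omega=(1,\ K,\ K).
$$

*Let $\alpha^\star$ contain only the intercept, and let $\alpha$ add $z=(0,1,-1)$. If $\gamma\to0$, $\gamma W=O(1)$, $\gamma W^2\to\infty$ and $\gamma K\to0$, then*

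$$
\frac{V(a_\alpha)}{V(a_\star)}\to G(s):=1-2\theta s+\theta(4+\theta)s^2 .
$$

*Proof.* Write $a_\alpha=w+\omega(c_0+c_1z)$. The normal equations are

$$
(1-\gamma+\gamma K)c_0+\gamma K(2s-1)c_1=\gamma s\theta W,\qquad K\{(2s-1)c_0+c_1\}=s\theta W .
$$

They give $c_0=O(\gamma W)$, and hence $Kc_0=o(W)$ and $Kc_1=s\theta W+o(W)$. The coefficient in the intercept-only fit is also $O(\gamma W)$.

Both weight functions are therefore $O(1)$ on the first cell. On the other two cells, $a_\star=W\{1+o(1)\}$ and $a_\alpha=W\{1+s\theta z+o(1)\}$. Since $\bar h=O(1)$,

$$
\frac{V(a_\star)}{\gamma W^2}\to1,\qquad \frac{V(a_\alpha)}{\gamma W^2}\to s(1+s\theta)^2+(1-s)(1-s\theta)^2=G(s). \qquad ∎
$$

**Lemma 5.** *Consider four cells with*

$$
\nu=\Big(\frac{(1-\gamma)\rho}{1+\rho},\ \frac{1-\gamma}{1+\rho},\ \frac\gamma2,\ \frac\gamma2\Big),\quad w=(w_0,w_0,W,W),\quad p=(\rho,1,1,1),\quad \omega=(1,1,K,K).
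$$

*Put $L=\{(1-\gamma)/(\gamma K)\}^{1/2}$. Let $\alpha^\star$ contain the intercept and $z=(\rho^{-1/2},-\rho^{1/2},L,-L)$, and let $\alpha$ add the indicators of the last two cells. With $\chi=(1-\rho)/(1+\rho)$ and $c_0=(1-\gamma)\chi w_0/(1-\gamma+\gamma K)$,*

$$
\begin{aligned}
\|a_\star\|^2&=(1-\gamma)\Big\{(w_0+c_0)^2+\frac{(1+K)\chi^2w_0^2}{4\rho}\Big\}+\gamma(W+Kc_0)^2,\\
\|a_\alpha\|^2&=(1-\gamma)\frac{w_0^2}\rho+\gamma W^2 .
\end{aligned}
$$

*Proof.* The model $\alpha$ spans all functions on the four cells, so $a_\alpha=h$. This gives the second formula. For the first, direct calculation gives

$$
\mathbb E_\nu[\omega z]=0,\qquad \mathbb E_\nu[\omega z^2]=2(1-\gamma),\qquad \bar g=(1-\gamma)\chi w_0,\qquad \mathbb E_\nu[gz]=\bar g/\sqrt\rho .
$$

Hence $a_\star=w+\omega\{c_0+\chi w_0z/(2\sqrt\rho)\}$. The function $z$ is centered within each pair of cells, and $\mathbb E_\nu[\omega^2z^2]=(1-\gamma)(1+K)$. Expanding the square proves the formula. ∎
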